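\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Z}{\mathbb{Z}}

\title{Minimum finite settling time of linear dead-time loops under a peak-sensitivity constraint: exact contact characterization and a sharp closed-form bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how fast a linear time-invariant loop with dead time $L$ can bring its step response exactly to the setpoint when its peak sensitivity $M_s$ is bounded. No controller structure is imposed. For a real settling time $T\ge L$, put $N=1+T/L$. The loop of least $M_s$ is unique, and it is characterized by an equioscillation whose contacts are indexed by the integers at distance at least one from $N\Z$. Every stable loop that settles exactly by time $T$ obeys $M_s\ge[\cos(\pi/2N)]^{-N}$. For integer $T/L$ the bound is attained by the extremal polynomial of Lachance, Saff and Varga, and the step response is monotone. Hence the least settling time is $\pi^2L/(8\ln M_s)+O(L)$ as $M_s\to1$, and forbidding overshoot costs less than one dead time. The least $M_s$ is continuous and strictly decreasing in $T$, yet at every rational $T/L>1$ its right slope is zero and its left slope is infinite. A pure delay process attains this frontier. For every stable minimum-phase rational plant with dead time, including first-order-plus-time-delay (FOTD) plants, the same frontier is the limit of what rational controllers achieve as the settling band shrinks to zero.
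\end{abstract}

\section{Introduction}

Controller design for dead-time processes balances speed against robustness, and robustness is usually measured by the peak $M_s$ of the sensitivity function. For proportional-integral (PI) and proportional-integral-derivative controllers the balance has been charted numerically \cite{gar}. Gulgonul \cite{g1} recently studied the fastest non-overshooting PI controller for a pure delay and described it by contacts on the grid of delay echoes. The resulting design ladder runs from a $2\%$ settling time of $6.53L$ at $M_s=1.394$ to $2.50L$ at $M_s=1.685$, and a sequel treats FOTD plants \cite{g2}. In both papers $M_s$ is evaluated after the design. Variants with a constraint on $M_s$ are listed as open in \cite{g1}.

Such a ladder does not separate the limitations of the PI structure from those of the delay. This leaves two questions.

The first question concerns the limit imposed by the delay alone: given $M_s$, what is the least settling time over all linear time-invariant controllers, and how much does a ban on overshoot add? Bode-type integrals for delay plants \cite{fl} relate $M_s$ to bandwidth rather than to settling time. The robustness of deadbeat controllers has been optimized in discrete time \cite{zk,mkk}, where a sampling grid is given in advance. We know of no exact answer in continuous time.

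The second question concerns the echoes. The optimal PI settling time of \cite{g1} sticks at integer multiples of $L$. Does anything of this kind survive when the controller is free to produce a smooth response?

We answer both questions for exact settling, which is the limit of a vanishing tolerance band. First, we characterize the loop of least $M_s$ for every real settling time by an explicit arithmetic pattern of contacts (Theorem 1). Second, we prove that
\begin{equation}\label{eq:intro}
M_s\ \ge\ \Big[\cos\frac{\pi L}{2(T+L)}\Big]^{-(T+L)/L}
\end{equation}
for every real settling time $T\ge L$, and that a monotone response attains equality when $T/L$ is an integer (Theorem 2). This gives the non-overshooting optimum exactly at the corresponding levels of $M_s$, and to within one dead time at all other levels. Third, the frontier sticks at every rational value of $T/L>1$ (Theorem 3). Fourth, rational controllers approach the frontier, as the band shrinks, on every stable minimum-phase rational plant with dead time (Theorem 4).

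The closest mathematical results lie outside control. Answering a question of Hal\'asz, Lachance, Saff and Varga \cite{lsv} showed that a polynomial $p$ of degree at most $n$ with $p(0)=1$ and $p(1)=0$ has norm at least $[\cos(\pi/(2n+2))]^{-n-1}$ on the unit circle, and they found the extremal polynomial. See \cite{br} for an extension to zeros of fractional order. For integer $T/L$, the inequality \eqref{eq:intro} and its sharpness can be deduced from their theorem by averaging the response over delay intervals. Our Lemma 1 is a continuous version of their passage to polynomials with zeros on the circle. A rational $T/L$ leads instead to polynomials with a gap, and an irrational one to entire functions. These cases are the main work here.

If the profile of Section 2 is constrained only at the multiples of $\pi$, and only from one side, the problem becomes a linear program. That program underlies the periodic Tur\'an problem \cite{iv} and the Lov\'asz number of powers of cycles \cite{bpt}. Its solution has the same index pattern as Theorem 1, and its value was recently shown to have infinite left slopes at rational parameters \cite{theta}. In our problem the contact frequencies are unknown, and we locate them by an ordering argument borrowed from Aubry--Mather theory \cite{ban}.

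Section 2 reduces the problem to real approximation. Section 3 proves the contact theorem and Section 4 the closed-form bound. Section 5 describes the shape of the frontier. Section 6 treats finite bands and plants with lags, Section 7 gives a comparison ladder, and Section 8 lists what remains open.

\section{Problem formulation and real profiles}

\subsection{Loop, normalization, sensitivity}

Let $P(s)=P_0(s)e^{-Ls}$, with $P_0$ real rational and proper, be in unity negative feedback with a causal linear time-invariant controller $C$, which may be infinite-dimensional. We take $L=1$ from now on. Put $S=1/(1+PC)$. Internal stability means that $S$, $CS$ and $PS$ belong to $H^\infty$ of the right half-plane. Since $e^s(1-S)=P_0CS$, it implies
\begin{equation}\label{eq:loop}
S\in H^\infty,\qquad e^s(1-S)\in H^\infty .
\end{equation}
We call any $S$ that satisfies \eqref{eq:loop} and is real on the positive axis a \emph{loop}, and write $M_s=\|S\|_\infty$. Our lower bounds use nothing else, so they also hold for unstable and non-minimum-phase plants. For the pure delay $P=Ke^{-s}$ every loop is realized, by $C=e^s(1-S)/(KS)$.

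The unit-step error $\err=1-y$ has transform $S(s)/s$. It is locally square integrable and equals $1$ on $(0,1)$.

\subsection{The constrained problem}

A loop has \emph{horizon} $T\ge1$ if $\err=0$ almost everywhere on $(T,\infty)$. The frontier is
\begin{equation}\label{eq:problem}
M^*(T)=\inf\{\|S\|_\infty:\ S\text{ has horizon }T\},\qquad T^*(M)=\inf\{T\ge1:\ M^*(T)\le M\}.
\end{equation}
The function $M^*$ is nonincreasing, and $S=1-e^{-s}$ shows that $M^*\le2$. Throughout,
\[
N=T+1\ge2,\qquad \rho=1-\frac2N\in[0,1).
\]

\subsection{Profiles and the reduction lemma}

Let $B_\sigma$ be the space of entire functions of exponential type at most $\sigma$ that are real and bounded on the real line, and let $\|\cdot\|$ be the supremum norm on that line. We use three classical facts \cite{boas,ds}. For $h\in B_\sigma$, complex $z$ and real $x$,
\begin{equation}\label{eq:classical}
|h(z)|\le\|h\|e^{\sigma|\operatorname{Im}z|},\qquad h'(x)^2+\sigma^2h(x)^2\le\sigma^2\|h\|^2,
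\end{equation}
and for $h\in B_1$,
\begin{equation}\label{eq:boas}
h'(x)=\frac4{\pi^2}\sum_{l\in\Z}\frac{(-1)^l}{(2l+1)^2}\,h\big(x+(l+\tfrac12)\pi\big).
\end{equation}
The absolute values of the weights in \eqref{eq:boas} sum to one. By the first bound in \eqref{eq:classical}, a bounded sequence $h_i\in B_{\sigma_i}$ with $\sigma_i\to\sigma$ has a subsequence that converges locally uniformly to an element of $B_\sigma$.

A \emph{profile} of horizon $T$ is a function
\[
F(x)=\cos x-g(x),\qquad g\in B_\rho,\qquad g(0)=1 .
\]

\medskip\noindent\textbf{Lemma 1 (reduction).} \emph{If $S$ has horizon $T$, then for real $x$
\[
e^{ix}S(2ix/N)=F(x)+iG(x),
\]
where $F$ is an even profile, $G-\sin x\in B_\rho$ and $G(0)=0$. Conversely, for every even profile $F$ the formula
\begin{equation}\label{eq:lift}
e^{ix}S(2ix/N)=F(x)-iF'(x)
\end{equation}
defines a loop of horizon $T$ with $M_s=\|F\|$. Hence $M^*(T)$ is the infimum of $\|F\|$ over all profiles.}

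\begin{proof}
A loop of horizon $T$ satisfies $1-S(s)=e^{-s}-s\int_1^T\err(t)e^{-st}dt$. For $1\le t\le T$ we have $|1-2t/N|\le\rho$. Therefore $e^{ix}(1-S(2ix/N))$ is entire of type at most $\rho$. It is bounded on the real line, equals $1$ at the origin and has even real part. This proves the first statement.

For the converse, \eqref{eq:lift} reads $1-S(s)=e^{-Ns/2}(g-ig')(-iNs/2)$. By \eqref{eq:classical} this is $O(e^{-\operatorname{Re}s})$ in the right half-plane and $O(e^{-T\operatorname{Re}s})$ in the left one. Since $g$ is even, $S$ is real on the real axis and $S(0)=0$. Thus $S$ is a loop, and the Paley--Wiener theorem shows that $S(s)/s$ is the transform of a function supported in $[0,T]$. The second bound in \eqref{eq:classical} gives $F^2\le|S|^2=F^2+F'^2\le\|F\|^2$. Finally, replacing a profile by its even part does not increase its norm.
\end{proof}

\section{The optimum at every horizon: contacts}

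\subsection{The contact theorem}

Define
\[
J_N=\{j\in\Z:\ \operatorname{dist}(j,N\Z)\ge1\}.
\]
This is the set of integers left after removing $\lfloor kN\rfloor$ and $\lceil kN\rceil$ for all $k\in\Z$.

\medskip\noindent\textbf{Theorem 1 (contact characterization).} \emph{For every real $T\ge1$ there is exactly one profile of least norm. There is exactly one loop of horizon $T$ with $M_s=M^*(T)$, and the two are related by \eqref{eq:lift}. A profile $F$ is the minimizer if and only if for every $j\in J_N$ there is a point $x_j$ with
\begin{equation}\label{eq:contact}
|x_j-j\pi|\le\frac\pi2,\qquad F(x_j)=(-1)^j\|F\| .
\end{equation}
If $T$ is rational with denominator $d$, the optimal step response is piecewise constant and jumps only at multiples of $1/d$.}

\medskip
We first show that the contacts \eqref{eq:contact} suffice, and then construct a profile that has them. We use the elementary fact that a nonzero real-analytic function whose values at $p+1$ points alternate in sign, with zero values allowed, has at least $p$ zeros in the closed interval they span. Zeros are always counted with multiplicity. Case (b) below is needed only in Section 5.

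\medskip\noindent\textbf{Lemma 2 (zero count).} \emph{Assume either (a) $a_k=\lfloor kN\rfloor$ and $\vartheta=\frac12$, or (b) $N>2$, $a_k=\lceil kN\rceil-1$ and $0\le\vartheta<\frac12$. Let $I$ be the set of positive integers different from all $a_k$ and $a_k+1$, $k\ge1$. Let $h\in B_\rho$, and let $x_j$, $j\in(-I)\cup\{0\}\cup I$, be strictly increasing with
\[
|x_j|\le(|j|+\vartheta)\pi,\qquad(-1)^jh(x_j)\ge0 .
\]
Then $h\equiv0$.}

\begin{proof}
Suppose $h\not\equiv0$. The removed pairs are disjoint, so consecutive indices have opposite parity. Hence $h$ has at least $2c(t)$ zeros in $[-\pi t,\pi t]$, where $c(t)=\#\{j\in I:j+\vartheta\le t\}$. Jensen's formula on $|z|=\pi R$, together with \eqref{eq:classical}, gives
\begin{equation}\label{eq:jensen}
\int_1^Rc(t)\,\frac{dt}t\le\rho R+O(1).
\end{equation}
Consider a sequence $t_k=k\lambda+e_k$, $k\ge1$, where $e_k$ is bounded and has Ces\`aro mean $\bar e$. Stirling's formula and partial summation give
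\[
\int_1^R\#\{k:t_k\le t\}\,\frac{dt}t=\frac R\lambda-\Big(\frac12+\frac{\bar e}\lambda+o(1)\Big)\ln R .
\]
By periodicity or equidistribution, $kN-a_k$ has a mean $\alpha$, with $\alpha\le\frac12$ in case (a) and $\alpha\le1$ in case (b). Apply the last formula to the three sequences $k+\vartheta$, $a_k+\vartheta$ and $a_k+1+\vartheta$, and subtract the last two results from the first:
\[
\int_1^Rc(t)\,\frac{dt}t=\rho R+\Big(\rho\big(\tfrac12-\vartheta\big)+\frac{2(1-\alpha)}N+o(1)\Big)\ln R .
\]
In both cases the coefficient of $\ln R$ has a positive limit, which contradicts \eqref{eq:jensen}.
\end{proof}

\subsection{Rational horizons}

Let $N=D/d$ in lowest terms and put $n=D-2d$, so that $\rho=n/D$. Let $V\subset B_\rho$ be the space of real-valued functions
\[
\sum_{k=d}^{D-d}c_k\,e^{i(1-2k/D)x}.
\]
It has dimension $n+1$. Its elements satisfy $h(x+\pi D)=(-1)^Dh(x)$, and a nonzero element has at most $n$ zeros in $[0,\pi D)$. Summing roots of unity shows that
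\begin{equation}\label{eq:mean}
\sum_{j=0}^{D-1}(-1)^jh(j\pi)=0\qquad(h\in V).
\end{equation}
In this subsection $F=\cos x-g$ minimizes $M=\|F\|$ among profiles with $g\in V$. The choice $g=\cos\rho x$ gives $M\le2$. Since $g(0)=1$, \eqref{eq:mean} yields a $j$ with $(-1)^jg(j\pi)<0$, and so $M>1$.

\medskip\noindent\textbf{Lemma 3 (alternation).} \emph{There are points $0<\xi_0<\dots<\xi_n<\pi D$ with $F(\xi_i)=(-1)^{i+1}M$. The coefficient $c_d$ of $e^{i\rho x}$ in $g$ is nonzero, $F$ is even, and $|g(j\pi)|\le1$ for all $j\in\Z$.}

\begin{proof}
The function $F$ vanishes at $0$ and $\pi D$. Suppose that its extreme values $\pm M$ in $(0,\pi D)$ change sign only $r<n$ times. For suitable separating points $t_i$, the function
\[
\pm\sin^{n-r}(x/D)\prod_{i=1}^r\sin\big((x-t_i)/D\big)
\]
belongs to $V$, vanishes at $0$, and has the sign of $F$ wherever $|F|=M$. Subtracting a small multiple of it lowers the norm, which is impossible. So there are $n+1$ alternation points $\xi_i$.

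Lagrange interpolation gives, for $h\in V$,
\begin{equation}\label{eq:lagrange}
h(0)=\sum_{i=0}^n\lambda_ih(\xi_i),\qquad\lambda_i=\prod_{l\ne i}\frac{\sin(\xi_l/D)}{\sin((\xi_l-\xi_i)/D)},\qquad(-1)^i\lambda_i>0 .
\end{equation}
Since $M>1$, the value $g(\xi_i)$ has the sign of $-F(\xi_i)$. Taking $h=g$ in \eqref{eq:lagrange} fixes the signs as stated. It also follows that $g$ has $n$ zeros in a period, which forces $c_d\ne0$.

Now let $\tilde g\in V$ satisfy $\|\cos x-\tilde g\|\le M$. Then $(-1)^i(g-\tilde g)(\xi_i)\ge0$ for all $i$. By \eqref{eq:lagrange}, $\tilde g(0)\le1$, with equality only if $\tilde g=g$. The choice $\tilde g(x)=g(-x)$ shows that $F$ is even. The choice $\tilde g(x)=(-1)^jg(x+j\pi)$ shows that $(-1)^jg(j\pi)\le1$. Finally, $(-1)^jg(j\pi)\ge1-M\ge-1$.
\end{proof}

\medskip\noindent\textbf{Lemma 4 (one peak per cell).} \emph{The function $F$ has exactly one critical point $x_j$ in each cell $|x-j\pi|<\pi/2$, and no others. At $x_j$ the function $(-1)^jF$ attains its maximum over the cell.}

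\begin{proof}
By \eqref{eq:boas}, $g'((j+\frac12)\pi)$ is, up to sign, an average with positive weights of all the numbers $(-1)^lg(l\pi)$. These lie in $[-1,1]$, and by \eqref{eq:mean} they are not all equal. Hence $|g'((j+\frac12)\pi)|<1$. It follows that $(-1)^jF'$ is positive at the left end of cell $j$ and negative at its right end. This accounts for $D$ zeros of $F'$ in a period, and $F'$ has at most $D$.
\end{proof}

\medskip\noindent\textbf{Lemma 5 (ordering of the missing contacts).} \emph{The points $\xi_i+k\pi D$, $0\le i\le n$, $k\in\Z$, are exactly the $x_j$ with $j\in J_N$. In particular, $F$ satisfies \eqref{eq:contact}.}

\begin{proof}
We have $x_0=0$ and $\xi_i=x_{j_i}$, where $0<j_0<\dots<j_n<D$ and $j_i\equiv i+1\pmod2$. Since $D\equiv n\pmod 2$, consecutive members of the list $0,j_0,\dots,j_n,D$ differ by odd numbers. The remaining $2d-2$ indices in $(0,D)$ therefore split into $d-1$ pairs of adjacent integers. Call these pairs $E_1,\dots,E_{d-1}$, in increasing order, and put $E_0=\{0\}$ and $E_{k+d}=E_k+D$. The deficits
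\[
\Delta_j=M-(-1)^jF(x_j)\ge0
\]
are $D$-periodic and vanish outside the blocks $E_k$. We must show that $E_r=\{\lfloor rN\rfloor,\lceil rN\rceil\}$ for $0<r<d$.

We first compare $F$ with its translates. Fix an integer $\ell$ not divisible by $D$. Put $F_\ell(x)=(-1)^\ell F(x-\ell\pi)$, whose deficits are $\Delta'_j=\Delta_{j-\ell}$. The difference $h=F_\ell-F$ lies in $V$. It is nonzero, because the translation multiplies $c_d$ by $e^{2\pi i\ell d/D}\ne1$. In cell $j$, the function $(-1)^jh$ is at least $\Delta_j-\Delta'_j$ at the peak of $F_\ell$, and at most $\Delta_j-\Delta'_j$ at the peak of $F$. Hence the cell contains a point $t_j$ with
\[
(-1)^jh(t_j)=\Delta_j-\Delta'_j ,
\]
and we may take $t_{j+D}=t_j+\pi D$. These values are not all zero, since $D>n$.

Let $p<q$ be consecutive indices at which $\Delta-\Delta'$ is nonzero. Then $h$ has at least $q-p-1$ zeros in $(t_p,t_q)$. If the two values of $\Delta-\Delta'$ have the same sign, parity gives at least $q-p$ zeros. Since $h$ has at most $D-2d$ zeros per period, $\Delta-\Delta'$ changes sign at least $2d$ times per period. We can thus choose indices $p_k<q_k<p_{k+1}$, repeating periodically with $d$ of each kind per period, such that
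\[
\Delta_{p_k}>\Delta'_{p_k},\qquad\Delta_{q_k}<\Delta'_{q_k}.
\]
Each $p_k$ lies in a block, and no two of them are adjacent. So each block contains exactly one, and we may assume $p_k\in E_k$. In the same way $q_k\in E_{k+r_0}+\ell$ for a fixed integer $r_0$.

In particular every block has positive total deficit. Let $u_k$ be the centroid of $E_k$ with weights $\Delta_j$. We claim that
\begin{equation}\label{eq:interlace}
u_k<u_{k+r_0}+\ell<u_{k+1}\qquad\text{for all }k .
\end{equation}
Write $p=p_k$, $q=q_k$, $u=u_k$ and $u'=u_{k+r_0}+\ell$. Then $u<p+1$ and $u'>q-1$. If $u\ge u'$, it follows that $q=p+1$ and that both $E_k$ and $E_{k+r_0}+\ell$ equal $\{p,q\}$. But then
\[
u-p=\frac{\Delta_q}{\Delta_p+\Delta_q}<\frac{\Delta'_q}{\Delta'_p+\Delta'_q}=u'-p ,
\]
a contradiction. Exchanging the roles of $\Delta$ and $\Delta'$ proves the second inequality in \eqref{eq:interlace}.

By \eqref{eq:interlace}, for each fixed $r$ the numbers $u_{k+r}+\ell-u_k$ are nonzero and have the same sign for all $k$. Their average over $d$ consecutive values of $k$ is $rN+\ell$, because $u_k-kN$ is $d$-periodic. Since $u_0=0$, we conclude that $u_r+\ell$ has the sign of $rN+\ell$. For $0<r<d$ take $\ell=-\lfloor rN\rfloor$ and $\ell=-\lceil rN\rceil$, neither of which is divisible by $D$. This gives $\lfloor rN\rfloor<u_r<\lceil rN\rceil$, which identifies $E_r$.
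\end{proof}

\subsection{All horizons}

\begin{proof}[Proof of Theorem 1]
Suppose that $F$ satisfies \eqref{eq:contact}, and let $\tilde F$ be a profile with $\|\tilde F\|\le\|F\|$. Lemma 2(a), with $x_0=0$, applies to $F-\tilde F$. So $F$ is the unique minimizer, and in particular it is even.

For rational $T$, Lemma 5 provides such an $F$. For irrational $T$, take rational $T_i\downarrow T$ and pass to a subsequence along which the minimizers converge locally uniformly and their norms converge. The limit is a profile of horizon $T$. If $j\in J_N$ and $k\ne0$, then $|j-kN|>1$ by irrationality, so $j\in J_{T_i+1}$ for large $i$. Hence the limit satisfies \eqref{eq:contact}.

By Lemma 1, the minimizer yields an optimal loop. Conversely, write any optimal loop as $F+iG$, as in Lemma 1. Then $F$ is the minimizer. At its contacts $F'=0$, and also $G=0$ because $F^2+G^2\le\|F\|^2$. So $G+F'\in B_\rho$ vanishes at the contacts and at $0$, and Lemma 2(a) gives $G=-F'$.

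For rational $T$ we have $g\in V$, and \eqref{eq:lift} makes $1-S$ a linear combination of the delays $e^{-ks/d}$, $d\le k\le D-d$.
\end{proof}

For rational $T$ the optimum thus solves a finite system with a known active set. The unknowns are the $n+1$ coefficients of $g$, the $n+1$ contacts in a period, and $M$. The equations are $F(0)=0$, $F(x_j)=(-1)^jM$ and $F'(x_j)=0$. For example, $T=3/2$ gives $F=\cos x-\cos(x/5)$, with no contact in cells $2$ and $3$. The optimal loop is $S=1-\frac35e^{-s}-\frac25e^{-3s/2}$, and $M^*(3/2)\approx1.816$.

\section{A closed-form bound and the integer horizons}

Put
\[
\kappa=\cos\frac{\pi}{2N},\qquad m(T)=\kappa^{-N}.
\]
The function $m$ decreases strictly from $m(1)=2$ to $1$. Its inverse $\tau$, defined on $(1,2]$, satisfies
\[
\tau(M)=\frac{\pi^2}{8\ln M}-1+O(\ln M)\qquad(M\to1).
\]

\medskip\noindent\textbf{Theorem 2 (closed-form bound).} \emph{For every real $T\ge1$ we have $M^*(T)\ge m(T)$. The inequality is strict when $T$ is rational but not an integer. When $T$ is an integer, equality holds, and the optimal loop is
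\begin{equation}\label{eq:jumps}
S(s)=1-\sum_{k=1}^T\mu_ke^{-ks},\qquad
\mu_k=\sum_{r\ge1}(-1)^{r-1}\binom{k-1}{r-1}\binom{N-k}{r}\tan^{2r}\frac\pi{2N}\ >\ 0 .
\end{equation}
Its step response is nondecreasing. Consequently, for $1<M\le2$,
\begin{equation}\label{eq:sandwich}
\tau(M)\le T^*(M)\le\lceil\tau(M)\rceil ,
\end{equation}
and the horizon $\lceil\tau(M)\rceil$ is achieved with $M_s\le M$ and without overshoot.}

\medskip
The proof compares the minimizer with a Chebyshev function of real degree $N$. This function has branch cuts, and we show that every cut contributes with the same sign.

\subsection{The comparison function}

On the half-strip $0<\operatorname{Re}z<\pi N$, $\operatorname{Im}z>0$, define
\[
\Theta(z)=N\arccos\big(\kappa\cos(z/N)\big),
\]
using the branch with values in the same half-strip. Extend it by $\Theta(z+\pi N)=\Theta(z)+\pi N$. Define $\eta_0>0$ by $\kappa\cosh(\eta_0/N)=1$. The pieces join analytically above height $\eta_0$. For $0\le\eta\le\eta_0$, the limits at $k\pi N+i\eta$ from the right and from the left are $k\pi N\pm\psi(\eta)$, where
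\[
\psi(\eta)=N\arccos\big(\kappa\cosh(\eta/N)\big)\in[0,\pi/2].
\]
Put $F_0=m(T)\cos\Theta$ and extend it to the lower half-plane by reflection. It is analytic off the slits $k\pi N+i[-\eta_0,\eta_0]$ and bounded near them. Its jump across slit $k$, right minus left, is
\begin{equation}\label{eq:slitjump}
-2m(T)\sin(k\pi N)\sin\psi(\eta).
\end{equation}
When $kN$ is an integer, the slit is removable and $F_0(k\pi N)=0$. As $\operatorname{Im}z\to+\infty$ we have $\Theta=z+iN\ln\kappa+O(e^{-2\operatorname{Im}z/N})$, and therefore
\begin{equation}\label{eq:growth}
F_0(z)-\cos z=O\big(e^{\rho|\operatorname{Im}z|}\big).
\end{equation}

Let $X$ be the continuous nondecreasing function on the real line with $X(t)=k\pi N$ for $|t-kN|\le\frac12$ and $\Theta(X(t))=\pi t$ elsewhere. Then $X(kN+t)-k\pi N=X(t)$ is odd in $t$, and $F_0(X(j))=(-1)^jm(T)$ for $j\in J_N$. For $N=D/d$ as in Section 3.2, put
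\[
\Lambda(z)=\sin\frac zD\prod_{j\in J_N\cap(0,D)}\sin\frac{X(j)-z}D .
\]
There are $n+2$ factors in all. The zeros of $\Lambda$ are simple, and they are the points $X(j)$ with $j\in J_N\cup D\Z$.

\medskip\noindent\textbf{Lemma 6 (sign on the slits).} \emph{For $0<k<d$ and $|\eta|<\eta_0$,}
\[
\sin(k\pi N)\,\operatorname{Re}\frac1{\Lambda(k\pi N+i\eta)}<0 .
\]

\begin{proof}
Put $c=k\pi N$. The function $\Lambda$ is positive just to the right of $0$, and it has $\lfloor kN\rfloor-1-2(k-1)$ zeros in $(0,c)$. Since $\sin c$ has sign $(-1)^{\lfloor kN\rfloor}$, we get $\Lambda(c)\sin c<0$. It remains to show that the argument of $\Lambda$ moves by less than $\pi/2$ between $c$ and $c+i\eta$.

Let $\nu_+(r)$ and $\nu_-(r)$ count the zeros of $\Lambda$ within distance $r$ to the right and to the left of $c$. The symmetric product formula for the sine gives
\begin{equation}\label{eq:arg}
\arg\frac{\Lambda(c+i\eta)}{\Lambda(c)}=\int_0^\infty\big(\nu_-(r)-\nu_+(r)\big)\frac{\eta\,dr}{r^2+\eta^2}.
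\end{equation}
Both counts vanish for $r<X(1)$. For $r\ge X(1)$, by the oddness of $X$, they count the elements of $J_N\cup D\Z$ within one and the same distance $t\ge1$ to the right and to the left of $kN$.

On either side, let $\sigma\in(t-1,t]$ be the distance from $kN$ to the farthest integer in that range. Count all integers in the range and remove the numbers $\lfloor lN\rfloor$ and $\lceil lN\rceil$. This removes each multiple of $D$ twice, so the count on that side is
\[
\lceil\sigma\rceil-1-\phi(\sigma)+2\,\#\{\text{multiples of $D$ in the range}\},
\]
where $\phi(\sigma)=\#\{l\ge1:lN<\sigma+1\}+\#\{l\ge1:lN\le\sigma\}$. Both $\lceil\sigma\rceil$ and $\phi(\sigma)$ are nondecreasing, and each has unit jumps spaced at least one apart. The values of $\sigma$ on the two sides differ by less than one, so the values of $\lceil\sigma\rceil-\phi(\sigma)$ differ by at most one. The numbers of multiples of $D$ also differ by at most one. Thus $|\nu_+-\nu_-|\le3$, and the modulus of \eqref{eq:arg} is at most $3\arctan(|\eta|/X(1))$.

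It now suffices to prove $X(1)\ge\sqrt3\,\eta_0$. Put $Y=\eta_0/N$. Then $\cosh Y=1/\kappa\le\sqrt2$, so $\sqrt3\,Y<\pi$. Summing the series of $\cosh$ over the cube roots of unity gives
\[
\cosh2Y+2\cosh Y\cos(\sqrt3\,Y)=3\sum_{l\ge0}\frac{(2Y)^{6l}}{(6l)!}\ge3 .
\]
Consequently
\[
\cos(\sqrt3\,Y)\ge\frac2{\cosh Y}-\cosh Y=\frac{\cos(\pi/N)}\kappa=\cos\frac{X(1)}N ,
\]
which is the required inequality.
\end{proof}

\subsection{The bound and the monotone optimum}

\begin{proof}[Proof of Theorem 2]
Let $T$ be rational and let $F$ be the minimizer. The quotient $(F_0-F)/\Lambda$ has period $\pi D$, and it is regular at $0$ because $F_0(0)=F(0)=0$. It tends to zero as $|\operatorname{Im}z|\to\infty$, by \eqref{eq:growth} and because $|\Lambda|$ grows like $e^{(\rho+2/D)|\operatorname{Im}z|}$. For $j\in J_N\cap(0,D)$ the derivative $\Lambda'(X(j))$ has sign $(-1)^j$, since these indices start at $1$ and alternate in parity. The residue theorem on a period strip, with the jumps \eqref{eq:slitjump}, gives
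\[
\sum_{j\in J_N\cap(0,D)}\frac{m(T)-(-1)^jF(X(j))}{|\Lambda'(X(j))|}
=\frac{m(T)}\pi\sum_{k=1}^{d-1}\sin(k\pi N)\int_{-\eta_0}^{\eta_0}\operatorname{Re}\frac{\sin\psi(\eta)}{\Lambda(k\pi N+i\eta)}\,d\eta .
\]
The right side is zero for $d=1$, and it is negative for $d>1$ by Lemma 6. Hence $\|F\|\ge m(T)$, strictly if $d>1$. For irrational $T$, use $M^*(T)\ge M^*(T')\ge m(T')$ and let rational $T'$ decrease to $T$.

Now let $N$ be an integer. The matrix
\[
\Omega=\begin{pmatrix}\kappa&\sqrt{1-\kappa^2}\\-\sqrt{1-\kappa^2}&\kappa\end{pmatrix}
\begin{pmatrix}e^{ix/N}&0\\0&e^{-ix/N}\end{pmatrix}
\]
has determinant $1$ and trace $2\kappa\cos(x/N)$. Thus $2F_0=\kappa^{-N}\operatorname{tr}\Omega^N$. Expand this trace over words of length $N$ in two letters, read cyclically, and put $q=\tan^2(\pi/2N)$. The two constant words contribute $2\cos x$ to $2F_0$. A word in which the second letter occurs $k$ times, $0<k<N$, in $r$ cyclic runs contributes $(-q)^re^{i(1-2k/N)x}$. There are $\frac Nr\binom{k-1}{r-1}\binom{N-k-1}{r-1}$ such words.

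So $F_0$ is a profile. Its norm is at most $m(T)$, and hence it is the minimizer. The map $F\mapsto F-iF'$ multiplies $e^{i(1-2k/N)x}$ by $2(1-k/N)$, which gives the formula in \eqref{eq:jumps}.

By convexity of the tangent on $[0,\pi/4]$ we have $q\le4/N^2$. The absolute ratio of consecutive nonzero terms in $\mu_k$ is therefore
\[
\frac{(k-r)(N-k-r)}{r(r+1)}\,q\le\frac{N^2q}8\le\frac12 .
\]
The sum alternates and its first term is positive, so $\mu_k>0$. The step response jumps by $\mu_k$ at $t=k$ and is constant in between. Finally, \eqref{eq:sandwich} follows from the monotonicity of $m$.
\end{proof}

\section{The frontier is pinned at every rational horizon}

The bound $m$ is smooth, but the frontier that touches it at the integers is not.

\medskip\noindent\textbf{Theorem 3 (rational pinning).} \emph{The function $M^*$ is continuous and strictly decreasing on $[1,\infty)$. Let $T>1$ be rational, with $T+1=D/d$ in lowest terms. There are constants $c,c'>0$, depending on $T$, such that for all small $\varepsilon>0$}
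\begin{equation}\label{eq:pinning}
M^*(T)-M^*(T+\varepsilon)\le c'\varepsilon^{1+1/D},\qquad
M^*(T-\varepsilon)-M^*(T)\ge c\,\varepsilon^{1-1/D}.
\end{equation}

\medskip
In particular, every rational $T>1$ is a strict local minimizer of $T+\lambda M^*(T)$ for every weight $\lambda>0$. The two estimates come from two different certificates of optimality for the same loop.

\medskip\noindent\textbf{Lemma 7 (two certificates).} \emph{Let $T>1$ be rational, and let $x_j$, $j\in J_N$, be the contacts of the minimizer. For each of $a=1/D$ and $a=-1/D$ there are weights $w_j>0$, bounded above and below by positive multiples of $|j|^{-2-a}$, such that}
\begin{equation}\label{eq:cert}
h(0)=-\sum_{j\in J_N}(-1)^jw_j\,h(x_j)\qquad\text{for all }h\in B_\rho .
\end{equation}

\begin{proof}
Put $v=z/(\pi D)$ and
\[
A(z)=\frac1{\Gamma(1+\frac a2+v)\,\Gamma(1+\frac a2-v)},\qquad\Pi(z)=\prod_{i=0}^n\sin\frac{z-\xi_i}D .
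\]
The function $A$ is even and $A(0)>0$. Its zeros are the simple zeros $v=\pm(k+\frac a2)$, $k\ge1$, each at distance $\pi/2$ from $\pi D\Z$ in the variable $z$. By Lemma 4, every contact is farther than $\pi/2$ from $\pi D\Z$. The reflection formula and Stirling's formula give
\[
A(z)=\pi^{-1}v^{-1-a}\sin\big(\pi(v-\tfrac a2)\big)\,(1+o(1))\qquad(|v|\to\infty,\ \operatorname{Re}v\ge0).
\]
Together with \eqref{eq:classical}, this shows that $hA/(z\Pi)=O(|z|^{-2-a})$ on the circles $|z|=k\pi D$. The residues of this function therefore sum to zero:
\[
h(0)=-\sum_{j\in J_N}\frac{\Pi(0)A(x_j)}{A(0)\,x_j\,\Pi'(x_j)}\,h(x_j).
\]
The contacts are periodic, so the coefficients have the stated size.

At $x_j=\xi_i+k\pi D$ the factor $A(x_j)/x_j$ has sign $(-1)^k$, and $\Pi(0)/\Pi'(x_j)$ has sign $(-1)^{i+1+k(n+1)}$. The product has sign $(-1)^{i+1+kD}$. This is the sign of $F(x_j)$, namely $(-1)^j$.
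\end{proof}

\begin{proof}[Proof of Theorem 3]
Let $F=\cos x-g$ be the minimizer at a rational horizon $T>1$, with norm $M$. Since $\rho$ is a smooth function of $T$ with positive derivative, it suffices to prove \eqref{eq:pinning} for perturbations of $\rho$.

For the first estimate, let $\tilde F=\cos x-\tilde g$ be the minimizer for the type $\rho(1+\varepsilon)<1$, with norm $\tilde M$. By \eqref{eq:classical}, the functions $\tilde g$, $\tilde g'$ and $\tilde g''$ are bounded by $3$. Take $a=1/D$ and put
\[
\varphi(\lambda)=-\sum_j(-1)^jw_j\,\tilde g(\lambda x_j).
\]
By \eqref{eq:cert}, $\varphi=1$ on $[0,1/(1+\varepsilon)]$. The series may be differentiated termwise, and
\[
|\varphi'(\lambda)-\varphi'(\lambda')|=O\Big(\sum_{j\ne0}|j|^{-1-a}\min(1,|j||\lambda-\lambda'|)\Big)=O(|\lambda-\lambda'|^a)
\]
uniformly in $\varepsilon$. Hence $\varphi(1)=1+O(\varepsilon^{1+a})$. Applying \eqref{eq:cert} to $g$ now gives
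\[
(M-\tilde M)\sum_jw_j\le\sum_jw_j\big(M-(-1)^j\tilde F(x_j)\big)=1-\varphi(1)=O(\varepsilon^{1+a}).
\]

For the second estimate, let $\tilde F=\cos x-\tilde g$ be the minimizer for the type $\rho-\varepsilon$, with norm $M+\zeta$. Take $a=-1/D$ and $h=\tilde F-F=g-\tilde g$. Then $(-1)^jh(x_j)\le\zeta$, and by \eqref{eq:cert} the weighted sum of these numbers is zero. Therefore
\begin{equation}\label{eq:l1}
\sum_jw_j|h(x_j)|\le2\zeta\sum_jw_j .
\end{equation}
Let $\chi(x)=4x^{-2}\sin^2(x/2)$. Its Fourier transform equals $2\pi$ at the origin and vanishes outside $(-1,1)$. For $\varepsilon\le2/D$, Poisson summation shows that
\[
h_\varepsilon(x)=\sum_{k\in\Z}(-1)^{kD}\chi\big(\varepsilon(x+k\pi D)\big)\,h(x+k\pi D)
\]
belongs to $V$ and that its coefficient of $e^{i\rho x}$ is $2c_d/(D\varepsilon)$. Here $\tilde g$ contributes nothing to that coefficient, because $\chi(\varepsilon x)\tilde g(x)$ is integrable and of type at most $\rho$.

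Now $c_d\ne0$, and an element of $V$ is determined by its values at the $\xi_i$. Using $\chi(x)\le4|x|^{-2+1/D}$ and \eqref{eq:l1}, we obtain, with constants independent of $\varepsilon$,
\[
\frac1\varepsilon\le C_1\sum_i|h_\varepsilon(\xi_i)|\le C_1\sum_j\chi(\varepsilon x_j)|h(x_j)|\le C_2\,\varepsilon^{-2+1/D}\zeta .
\]
This completes the proof of \eqref{eq:pinning}. Strict monotonicity follows because the rationals are dense.

Now let $T$ be real. As $T_i\downarrow T$, a subsequence of the minimizers converges to a profile of horizon $T$ with norm at most $\lim M^*(T_i)$. This gives right continuity.

For left continuity, let $T_i\uparrow T>1$, put $M^-=\lim M^*(T_i)$, and let $F^-$ be a subsequential limit of the minimizers. Every index in the set $\pm I$ of Lemma 2(b) lies in $J_{T_i+1}$ for large $i$. For these indices, $F^-$ takes the value $(-1)^jM^-$ at some $x_j$ with $|x_j-j\pi|\le\pi/2$. Suppose $M^->M^*(T)$, and let $F$ be the minimizer at $T$. Then $h=F^--F\in B_\rho$ satisfies $h(0)=0$ and
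\[
(-1)^jh(x_j)\ge M^--M^*(T)>0 .
\]
Since $h'$ is bounded, these signs persist when all the $x_j$ are moved towards the origin by the same small amount. Lemma 2(b) gives $h\equiv0$, a contradiction.
\end{proof}

\section{Finite bands, FOTD plants and rational controllers}

For $0<\delta<1$, let $T_s(\delta)$ be the least time after which $|\err|\le\delta$. For monotone responses the frontier gives a bound at every band.

\medskip\noindent\textbf{Proposition 1 (finite band).} \emph{If the step response of a loop is nondecreasing and tends to $1$, then}
\[
M_s+2\delta\ \ge\ M^*(T_s(\delta))\ \ge\ m(T_s(\delta)).
\]

\begin{proof}
The function $1-S$ is the transform of a probability measure on $[1,\infty)$ whose mass beyond $T_s(\delta)$ is at most $\delta$. Moving this mass to the point $T_s(\delta)$ gives a loop of horizon $T_s(\delta)$ and changes $S$ by at most $2\delta$.
\end{proof}

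The next theorem shows that neither stable lags in the plant nor a restriction to rational controllers moves the frontier.

\medskip\noindent\textbf{Theorem 4 (the tight-band limit).} \emph{Let $P=P_0e^{-s}$, where $P_0$ is real rational and proper, with no poles or zeros in $\operatorname{Re}s\ge0$. Let $1<M\le2$. Let $T_s^*(M,\delta)$ be the infimum of $T_s(\delta)$ over proper rational internally stabilizing controllers of any order with $M_s\le M$. Let $T_s^+(M,\delta)$ be the same infimum under the further constraint $y(t)\le1$ for all $t$. Then
\[
\lim_{\delta\to0}T_s^*(M,\delta)=T^*(M),\qquad T^*(M)\le\lim_{\delta\to0}T_s^+(M,\delta)\le\lceil\tau(M)\rceil .
\]
In particular, if $M=m(k)$ for an integer $k\ge1$, both limits equal $k$.}

\begin{proof}
The limits exist by monotonicity in $\delta$. For the lower bounds, suppose that loops $S_i$ have norm at most $M$ and satisfy $|\err_i|\le\delta_i\to0$ on $(T,\infty)$. The functions $e^s(1-S_i)$ are bounded by $M+1$, so a subsequence of the $S_i$ converges locally uniformly to a loop $S$ of norm at most $M$. The functions $e^{-t}\err_i$ are bounded in $L^2$ and converge weakly to $e^{-t}\err$, where $\err$ is the step error of $S$. Hence $S$ has horizon $T$, and $T\ge T^*(M)$.

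For the upper bounds, start from a loop $S$ of horizon $T$ and norm at most $M$. Given $\delta$, we construct a rational controller with $M_s<M$ and $T_s(\delta)\le T'$, where $T'$ is arbitrarily close to $T$. It will not overshoot if the response of $S$ is nondecreasing. By Theorem 2, this is enough.

The first step is smoothing. Take a smooth even probability density supported in $[-\varepsilon,\varepsilon]$ whose two-sided Laplace transform $\Phi$ is nonnegative on the imaginary axis. Put
\[
H_1(s)=\big(\Phi\,(1-S)\big)\Big(\frac s{1-\varepsilon}\Big),\qquad S_1=1-H_1,\qquad T'=\frac{T+\varepsilon}{1-\varepsilon}.
\]
The impulse response $h_1$ of $H_1$ is smooth, is supported in $[1,T']$ and has integral $1$. On the imaginary axis we have $|1-\Phi+\Phi S|\le1+\Phi(M-1)<M$, except at the origin. Also $S_1(0)=0$, and $S_1\to1$ at infinity. Hence $\|S_1\|_\infty<M$.

The second step adds a slow tail. Choose $\gamma>0$ such that all poles and zeros of $P_0$ lie in $\operatorname{Re}s<-2\gamma$. For small $\beta\in(0,1)$ put
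\[
S_2=S_1+\frac{\beta s}{s+\gamma}H_1,\qquad\text{so that}\qquad
\err_2(t)=\int_t^\infty h_1(u)\,du+\beta\int_0^th_1(u)e^{-\gamma(t-u)}du .
\]
Fix $\beta$ so small that $\|S_2\|_\infty<M$ and $|\err_2|\le\delta/2$ after $T'$. If the original response is nondecreasing, then $h_1\ge0$, and so $\err_2(t)\ge\beta e^{-\gamma t}$ for all $t\ge0$.

The last step is rational approximation. Let $\mathcal A$ be the Banach algebra of Laplace transforms of measures $\mu$ on $[0,\infty)$ with finite norm $\int e^{2\gamma t}d|\mu|$. If $f\in\mathcal A$ vanishes at a real point $b>-2\gamma$, then $f/(s-b)$ is the transform of $-\int_{(t,\infty)}e^{b(t-u)}d\mu(u)$. Hence
\begin{equation}\label{eq:divide}
\|f/(s-b)\|_{\mathcal A}\le\|f\|_{\mathcal A}/(b+2\gamma).
\end{equation}
Put
\[
W=\frac{s+\gamma}{s+3\gamma},\qquad Q_0=\frac{W(1-S_2)}P,\qquad R_0=WS_2 .
\]
Then $R_0+PQ_0=W$. By the smoothness and support of $h_1$, both $Q_0$ and $R_0-1$ are transforms of functions in $L^1(e^{2\gamma t}dt)$. The functions $t^ke^{-3\gamma t}$ span a dense subspace of that space. So there are real rational $Q\to Q_0$ and $R\to R_0$ in $\mathcal A$, with $R(\infty)=1$. After small corrections we may assume that they agree with $Q_0$ and $R_0$ at $s=0$ and at $s=-\gamma$.

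By \eqref{eq:divide} with $b=-\gamma$, the function $U=(R+PQ)/W$ tends to $1$ in $\mathcal A$, and so it is eventually invertible. The controller $C=Q/R$ then has sensitivity $S_3=R/(WU)$, with $CS_3=Q/(WU)$, so it is internally stabilizing. By \eqref{eq:divide} with $b=0$,
\[
\frac{s+\gamma}s\,S_3=\frac{(s+3\gamma)R}{sU}\ \longrightarrow\ \frac{(s+3\gamma)R_0}s=\frac{s+\gamma}s\,S_2\qquad\text{in }\mathcal A .
\]
It follows that $\|S_3-S_2\|_\infty\to0$ and that $\sup_te^{\gamma t}|\err_3(t)-\err_2(t)|\to0$. A sufficiently close approximation thus has $M_s<M$ and $T_s(\delta)\le T'$. In the nondecreasing case it also has $\err_3\ge0$.
\end{proof}

\section{Comparison ladder: the frontier and PI tunings}

Table 1 lists some points of the frontier, with $L$ restored. All of these responses are monotone, so each row is also optimal under a hard non-overshoot constraint.

\begin{table}[htbp]\centering
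\caption{Optimal loops at short horizons.}
\begin{tabular}{llll}\hline
$T/L$ & least $M_s$ & jump times $t/L$ & jump sizes\\\hline
$1$ & $2$ & $1$ & $1$\\
$3/2$ & $1.816$ & $1,\ 3/2$ & $3/5,\ 2/5$\\
$2$ & $8/(3\sqrt3)\approx1.540$ & $1,\ 2$ & $2/3,\ 1/3$\\
$3$ & $(4-2\sqrt2)^2\approx1.373$ & $1,\ 2,\ 3$ & $0.5147,\ 0.3137,\ 0.1716$\\\hline
\end{tabular}
\end{table}

For the plant $Ke^{-Ls}$, the row $T=2L$ is realized by
\[
C(s)=\frac{2+e^{-Ls}}{K\,(3-2e^{-Ls}-e^{-2Ls})}.
\]
It settles exactly at $2L$ with $M_s\approx1.540$. The fastest non-overshooting PI tuning reported in \cite{g1} needs $2.50L$ to settle within $2\%$ and has $M_s=1.685$. Likewise, the row $T=3L$ is faster and has lower $M_s$ than both the triple-root tuning ($4.01L$, $M_s=1.495$) and critically damped integral control ($6.53L$, $M_s=1.394$). Little further gain is possible at that level. By Proposition 1, no monotone loop with unit static gain and $M_s\le1.394$ settles within $2\%$ before $\tau(1.434)L\approx2.54L$.

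These comparisons concern settling time and $M_s$ only. The loops of Table 1 do not roll off at high frequency, so their $M_s$ gives no guarantee against errors in $L$. The loops constructed in Theorem 4 do roll off, but we have placed no bound on their order or control effort.

\section{Conclusions and open problems}

For linear time-invariant loops with dead time, we have characterized the trade-off between exact settling time and peak sensitivity at every horizon. The optimum is unique, its contacts are indexed by $J_N$, and its value is bounded below by \eqref{eq:intro}. The bound is attained without overshoot at each integer horizon. The frontier is pinned at every rational horizon beyond the dead time, so pinning to the echoes does not depend on the PI structure.

The main open question is whether the optimal response is monotone at every non-integer horizon. If it is, the ban on overshoot costs nothing at any level of $M_s$, whereas we have proved only that it costs less than one dead time. We have also not proved that \eqref{eq:intro} is strict at every irrational horizon. Further problems are the exact frontier at a fixed band $\delta>0$, and the frontier for plants with unstable poles or right half-plane zeros, for which our results give only lower bounds.

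\end{document}
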